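# On the bias and variance of weighted local fitting: a short proof by Horvitz-Thompson averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Einbeck & Augustin (2005) gave two-term expansions for the conditional bias and variance of design-weighted local polynomial estimators. We give a short proof of their result, with the same remainder and in the same setting: an interior point of a random design, a continuous and compactly supported kernel, smooth model and weight functions, and bandwidths with $h\to0$, $nh\to\infty$. Multiplying the normal equations by one nonrandom matrix turns them into Horvitz-Thompson averages. Existence of the estimator, its bias and its variance then follow from three substitutions into a single formula. The only tools are Taylor's theorem and Chebyshev's inequality.

**Key Words:** Design weights, equivalent kernel, Horvitz-Thompson estimator, local polynomial regression, moment conditions.

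## 1 Introduction

How much calculation is needed to see what design weights do to a local fit? Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent copies of a pair $(X,Y)$ with design density $f$, regression function $m(x)=E(Y|X=x)$ and variance function $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. Given a kernel $K$, a bandwidth $h$ and a nonrandom weight function $\alpha$, the weighted local fit of degree $p\ge0$ at $x$ is based on the least squares criterion

$$\sum_{i=1}^n \alpha(x_i)K\left(\frac{x_i-x}{h}\right)\Big(y_i-\sum_{j=0}^p b_j(x_i-x)^j\Big)^2. \tag{1}$$

For $\alpha\equiv1$, the leading bias and variance terms can be found in Ruppert & Wand (1994), and two-term expansions in Fan, Gijbels, Hu & Huang (1996). Einbeck & Augustin (2005, Proposition 1; journal version 2009) extended the latter to general $\alpha$. The second terms are essential here, since the leading ones do not involve $\alpha$. They show that $\alpha=1/f$ removes the design-dependent term of the bias expansion, which Einbeck and Augustin interpreted as an analogue of the theorem of Horvitz & Thompson (1952).

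Their proof, modelled on that of Fan et al., expands several arrays of empirical moments, expands the inverse of one of them, and multiplies the results. Benhenni & Degras (2011) take the same route for functional data. It is the only route to the two-term formulas that we know of.

In this paper, we turn the Horvitz-Thompson analogy into the method of proof. The ingredients have a history. Equivalent kernels and their moment conditions go back at least to Lejeune (1985) and Müller (1987); see also Fan & Gijbels (1996, Chapter 3). Dividing each summand by the density at its own design point is the device behind the 'internal' kernel estimators of Mack & Müller (1989) and Jones, Davies & Park (1994). Multiplying a linear system by an approximate inverse is the preconditioning of numerical analysis. What we add is a combination of these which collects the effect of $\alpha$, to the order considered, in one correction kernel with vanishing moments.

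Section 2 states the main result and derives its consequences. Section 3 explains the sampling idea behind the proof and compares it with the earlier argument, and Section 4 concludes. The assumptions are listed in Appendix A. The complete proof is in Appendix B, which needs only the notation of Section 2.

## 2 Properties of the weighted local fit

Write
$$u_i=\frac{x_i-x}{h},\qquad z(u)=(1,u,\ldots,u^p)^T,\qquad H=\mathrm{diag}(1,h,\ldots,h^p).$$
The estimator $\hat\beta=(\hat\beta_0,\ldots,\hat\beta_p)^T$ is the solution of the normal equations of (1),

$$\sum_{i=1}^n\alpha(x_i)K(u_i)z(u_i)\left\{y_i-z(u_i)^TH\hat\beta\right\}=0. \tag{2}$$

Its target is $\beta=(\beta_0,\ldots,\beta_p)^T$, where $\beta_j=m^{(j)}(x)/j!$. For $0\le j\le p$, the derivative $m^{(j)}(x)$ is estimated by $\hat m^{(j)}(x,\alpha)=j!\,e_{j+1}^T\hat\beta$, with $e_{j+1}$ the $(j+1)$-th unit vector. Bias and variance are conditional on $\mathbb X=(x_1,\ldots,x_n)$.

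### 2.1 Asymptotic properties

We write the usual arrays of kernel moments as integrals with respect to $u$:

$$\begin{aligned}
S&=\int zz^TK, & S^*&=\int zz^TK^2, & c_p&=\int u^{p+1}zK,\\
\tilde S&=\int u\,zz^TK, & \tilde S^*&=\int u\,zz^TK^2, & \tilde c_p&=\int u^{p+2}zK.
\end{aligned}$$

The matrix $S$ is positive definite, because a nonzero polynomial has finitely many zeros. We put
$$\lambda=\frac{\alpha'(x)}{\alpha(x)}+\frac{f'(x)}{f(x)},$$
and let $o_n$ stand for any vector or matrix with entries of order $o_P(h)+O_P(1/\sqrt{nh})$. The main result reads as follows.

**Proposition 1** (Einbeck & Augustin, 2005). *Assume (i) to (v) of Appendix A, and let $h\to0$, $nh\to\infty$. With probability tending to one, (2) has a unique solution. It satisfies*

$$\mathrm{Bias}(\hat\beta|\mathbb X)=h^{p+1}H^{-1}\left[\beta_{p+1}S^{-1}c_p+hb^*_\alpha(x)+o_n\right] \tag{3}$$

*and*

$$\mathrm{Var}(\hat\beta|\mathbb X)=\frac{\sigma^2(x)}{f(x)nh}H^{-1}\left[S^{-1}S^*S^{-1}+hV^*_\alpha(x)+o_n\right]H^{-1}, \tag{4}$$

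*where*

$$b^*_\alpha(x)=\lambda\beta_{p+1}\left(S^{-1}\tilde c_p-S^{-1}\tilde SS^{-1}c_p\right)+\beta_{p+2}S^{-1}\tilde c_p, \tag{5}$$

$$\begin{aligned}V^*_\alpha(x)={}&\left(2\frac{\sigma'(x)}{\sigma(x)}+2\frac{\alpha'(x)}{\alpha(x)}+\frac{f'(x)}{f(x)}\right)S^{-1}\tilde S^*S^{-1}\\
&-\lambda\left(S^{-1}\tilde SS^{-1}S^*S^{-1}+S^{-1}S^*S^{-1}\tilde SS^{-1}\right).\end{aligned} \tag{6}$$

The proof is given in Appendix B. The kernel need not be symmetric. The condition $nh\to\infty$ is left implicit in the original statement, but is needed there too: if $nh$ is bounded along a subsequence, the kernel window is empty with probability bounded away from zero, and then $\hat\beta$ is undefined.

For completeness, we also derive the other three propositions of Einbeck and Augustin. Since $o_n=o_P(1)$, reading off single entries of (3) and (4) gives the first of them.

**Proposition 2.** *Under the conditions of Proposition 1,*

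$$\mathrm{Bias}(\hat m^{(j)}(x,\alpha)|\mathbb X)=j!\,h^{p+1-j}\left[\frac{m^{(p+1)}(x)}{(p+1)!}\,e_{j+1}^TS^{-1}c_p+o_P(1)\right], \tag{7}$$

$$\mathrm{Var}(\hat m^{(j)}(x,\alpha)|\mathbb X)=\frac{(j!)^2\sigma^2(x)}{f(x)nh^{1+2j}}\left[e_{j+1}^TS^{-1}S^*S^{-1}e_{j+1}+o_P(1)\right]. \tag{8}$$

The factor $(j!)^2$ is misprinted as $j!$ in the 2005 paper. For symmetric kernels, one of the two bias terms always drops out.

**Proposition 3.** *Assume (i) to (vi), and let $h\to0$, $nh^3\to\infty$. If $p-j$ is odd, (7) holds with $o_P(h)$ in place of $o_P(1)$. If $p-j$ is even,*
$$\mathrm{Bias}(\hat m^{(j)}(x,\alpha)|\mathbb X)=j!\,h^{p+2-j}\left[e_{j+1}^Tb^*_\alpha(x)+o_P(1)\right].$$

*Proof.* Now $o_n=o_P(h)$. With $Q=\mathrm{diag}(1,-1,\ldots,(-1)^p)$, symmetry of $K$ gives
$$QS=SQ,\qquad Q\tilde S=-\tilde SQ,\qquad Qc_p=(-1)^{p+1}c_p,\qquad Q\tilde c_p=(-1)^p\tilde c_p.$$
Hence $Q$ multiplies $S^{-1}c_p$ by $(-1)^{p+1}$ and $b^*_\alpha(x)$ by $(-1)^p$. So the $(j+1)$-th entry of the former vector vanishes for even $p-j$, and that of the latter for odd $p-j$. Insert this in (3). $\square$

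### 2.2 Boundary points

Suppose that $f$ has support $[0,1]$, and let $x=ch$ with fixed $c\ge0$. The right endpoint is treated by reflection.

**Proposition 4.** *Assume (i) and (vii), and let $h\to0$, $nh\to\infty$. Then (7) and (8) hold at $x=ch$, with $S$, $S^*$, $c_p$ computed from $K_c=K\cdot1_{(-c,\infty)}$, and with $f$, $\sigma^2$, $m^{(p+1)}$ evaluated at $0+$.*

*Proof.* Almost surely all $u_i$ exceed $-c$, so $K$ may be replaced by $K_c$ in (2). Of the kernel, Appendix B uses only that it is bounded, has bounded support and has an invertible moment matrix $S$. All three hold for $K_c$.

Follow that proof with $\lambda=\kappa=0$, and with the constants $(\alpha f)(x)$ and $(\sigma^2/f)(x)$ replaced by their limits at $0+$. On $\{K_c>0\}$, the points $x+hu=h(c+u)$ tend to $0+$ uniformly. Thus (12) becomes $L_h=L+o(1)$, and (13) holds with remainder $o_P(1)$. The function $\varphi_h$ of the bias step is $m^{(p+1)}(0+)u^{p+1}/(p+1)!+o(1)$, by Lagrange's form of the remainder. That of the variance step is $L+o(1)$. Substitution gives (7) and (8). $\square$

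## 3 Relation to sampling theory

### 3.1 The local fit as a Horvitz-Thompson average

The Horvitz-Thompson estimator divides each observation by its selection probability, and so estimates a population total without bias. In the same way,
$$\frac1{nh}\sum_{i=1}^n\frac{G(u_i)}{f(x_i)}$$
is exactly unbiased for $\int G$, provided that $G$ is integrable and $f(x+hu)>0$ wherever $G(u)\neq0$.

We are free to multiply (2) by a nonrandom matrix. The natural first choice is $S^{-1}/\{nh\,\alpha(x)f(x)\}$. It gives sums of the above form, in which the equivalent kernel $L=S^{-1}zK$ appears with the factor
$$\frac{(\alpha f)(x+hu)}{(\alpha f)(x)}=1+\lambda hu+o(h).$$
This factor disturbs the moment conditions $\int Lz^T=I$ by $\lambda hT$, where $T=S^{-1}\tilde S$. We therefore include $I-\lambda hT$ in the multiplier. The kernel then becomes $L_h=L+\lambda hD+o(h)$, where $D=(uI-T)L$ has vanishing moments up to order $p$. As Appendix B shows, the outcome is

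$$H(\hat\beta-\beta)=(I+o_n)\,\frac1{nh}\sum_{i=1}^n\frac{L_h(u_i)}{f(x_i)}\left\{y_i-z(u_i)^TH\beta\right\}, \tag{9}$$

where the factor $I+o_n$ depends on the design only.

For a symmetric kernel, one finds $D=uK$ when $p=0$; this produces the familiar design bias of the local constant fit. When $p=1$, the first component of $D$ is zero, which is the design adaptivity of the local linear fit. For any kernel and degree, the choice $\alpha\propto1/f$ gives $\lambda=0$ and $L_h=L$ exactly.

### 3.2 Comparison with the earlier proof

The table sets the two arguments side by side. Symbols in the middle column are those of Einbeck & Augustin (2005, Appendix B).

| Step | Earlier proof | Present proof |
|---|---|---|
| Random sums | Expansions of $R_n$, $d_n$, $\tilde d_n$ and $R_n^*$ | One formula, (13) |
| Inversion | Two-term expansion of $R_n^{-1}$ | The matrix is already $I+o_n$ |
| Bias | Product of the expansion of $R_n^{-1}$ with those of $d_n$, $\tilde d_n$ | One substitution in (13) |
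| Variance | Product of three matrix expansions | One substitution in (13) |

Both proofs are elementary, and the matrix $I-\lambda hT$ is implicit in the earlier expansion of $R_n^{-1}$. The saving comes from applying it before any approximation is made. At that stage it is merely a multiplier of an equation, and all we need to know about it is the identity $T-T=0$ in (10). The terms in (5) and (6) also acquire a meaning: they are moments and inner products of the two kernels $L$ and $D$.

## 4 Conclusion

Under the conditions of Proposition 1, the error of a weighted local fit is a Horvitz-Thompson average, up to a factor $I+o_n$. The weight function enters its kernel, to order $h$, only through the term $\lambda hD$. Once this is seen, the bias and variance expansions are obtained by integration. As in the original result, $\alpha$ must be nonrandom, so weights built from an estimated density are not covered.

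## A Assumptions

Conditions (i) to (vi) are those of Einbeck & Augustin (2005).

(i) $K$ is a compactly supported, continuous probability density.

(ii) $f$ is of class $C^1$ near $x$, with $f(x)>0$.

(iii) $\alpha$ is of class $C^1$ near $x$, with $\alpha(x)\ne0$.

(iv) $\sigma^2$ is of class $C^1$ near $x$, with $\sigma^2(x)>0$.

(v) $m$ is of class $C^{p+2}$ near $x$.

(vi) $K(-u)=K(u)$ for all $u$.

The boundary counterpart, used only in Proposition 4, is as follows.

(vii) $f$, $\alpha$ and $\sigma^2$ have finite nonzero limits at $0+$, $m$ is of class $C^{p+1}$ on some interval $[0,\varepsilon)$, and $\int_{-c}^\infty K>0$.

## B Proof of Proposition 1

Functions of $u$ are considered on the bounded set $U=\{K>0\}$, sums run over the $i$ with $u_i\in U$, and $o(h)$ is uniform on $U$. We take $h$ so small that $x+hU$ lies in the neighborhoods of (ii) to (v), and that $f\ge f(x)/2$ on it.

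Put $T=S^{-1}\tilde S$, $L(u)=S^{-1}z(u)K(u)$ and $D(u)=(uI-T)L(u)$. Then

$$\int Lz^T=I,\qquad \int Dz^T=T-T=0. \tag{10}$$

Multiplying (2) by $(I-\lambda hT)S^{-1}/\{nh\,(\alpha f)(x)\}$ gives

$$\sum_i w_i\left\{y_i-z(u_i)^TH\hat\beta\right\}=0,\qquad w_i=\frac{L_h(u_i)}{nh\,f(x_i)}, \tag{11}$$

where, since $\lambda$ is the logarithmic derivative of $\alpha f$ at $x$,

$$L_h(u)=\frac{(\alpha f)(x+hu)}{(\alpha f)(x)}\,(I-\lambda hT)L(u)=L(u)+\lambda hD(u)+o(h). \tag{12}$$

Let $\varphi_h$ be any nonrandom measurable function, scalar or vector valued, which is bounded on $U$ uniformly for small $h$. We claim that

$$\boxed{\ \sum_i w_i\,\varphi_h(u_i)^T=\int(L+\lambda hD)\,\varphi_h^T+o_n.\ } \tag{13}$$

Indeed, let $G$ be an entry of $L_h\varphi_h^T$, set to zero outside $U$. The corresponding entry on the left is the average of the $n$ independent variables $G(u_i)/\{hf(x_i)\}$. Each has mean $\int G$ and second moment $h^{-1}\int_U G^2(u)/f(x+hu)\,du=O(1/h)$. By Chebyshev's inequality, the average is $\int G+O_P(1/\sqrt{nh})$, and (12) yields (13). We now use (13) three times.

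**Existence:**

Take $\varphi_h=z$. By (10), $J:=\sum_iw_iz(u_i)^T=I+o_n$. Hence $J$ is invertible with probability tending to one, and so is the coefficient matrix of (2), which is a factor of $JH$. On this event (11) gives

$$H(\hat\beta-\beta)=J^{-1}\sum_iw_i\left\{y_i-z(u_i)^TH\beta\right\}. \tag{14}$$

Here $J$ and the $w_i$ depend on $\mathbb X$ only. Moreover $J^{-1}=I+J^{-1}(I-J)=I+o_n$, so multiplying an $O_P(1)$ quantity by $J^{-1}$ or its transpose changes it only by $o_n$.

**Bias:**

Take the scaled Taylor remainder
$$\varphi_h(u)=\frac{m(x+hu)-z(u)^TH\beta}{h^{p+1}}=\beta_{p+1}u^{p+1}+h\beta_{p+2}u^{p+2}+o(h).$$
The conditional mean of (14) is $h^{p+1}J^{-1}\sum_iw_i\varphi_h(u_i)$. By (13), this is $h^{p+1}$ times
$$\beta_{p+1}\int u^{p+1}L+h\left(\lambda\beta_{p+1}\int u^{p+1}D+\beta_{p+2}\int u^{p+2}L\right)+o_n.$$
By definition, the three integrals are $S^{-1}c_p$, $\ S^{-1}\tilde c_p-TS^{-1}c_p$ and $S^{-1}\tilde c_p$. This proves (3) with (5).

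**Variance:**

Let $\kappa=2\sigma'(x)/\sigma(x)-f'(x)/f(x)$ be the logarithmic derivative of $\sigma^2/f$ at $x$, and take
$$\varphi_h(u)=\frac{(\sigma^2/f)(x+hu)}{(\sigma^2/f)(x)}\,L_h(u)=L(u)+h\{\kappa uL(u)+\lambda D(u)\}+o(h).$$
The $y_i$ are independent given $\mathbb X$, so the sum in (14) has conditional covariance matrix
$$\sum_i\sigma^2(x_i)w_iw_i^T=\frac{\sigma^2(x)}{f(x)nh}\sum_iw_i\varphi_h(u_i)^T.$$
By (13), $H\,\mathrm{Var}(\hat\beta|\mathbb X)\,H$ is therefore $\sigma^2(x)/\{f(x)nh\}$ times
$$\int LL^T+h\left(\kappa\int uLL^T+\lambda\int(DL^T+LD^T)\right)+o_n.$$
By definition, $V:=\int LL^T=S^{-1}S^*S^{-1}$, $\ \tilde V:=\int uLL^T=S^{-1}\tilde S^*S^{-1}$ and $\int DL^T=\tilde V-TV$. The coefficient of $h$ is thus $(\kappa+2\lambda)\tilde V-\lambda(TV+VT^T)$, which is (6). This proves (4). $\square$
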